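# Bronze Unary Loss: An Optimal Two-Sided Bound for Triplet-Based Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unary losses replace the $O(n^3)$ triplets of supervised hashing by one term per sample, and they are usually justified as upper bounds on the triplet loss. An upper bound, however, may be large on excellent codes. We ask when a unary loss can also be bounded from above by a triplet loss, namely the one whose positive distances are stretched by a factor $\alpha$. This is possible exactly when $\alpha$ is at least the bronze ratio $\beta=(3+\sqrt{13})/2\approx3.303$. First, we give an explicit loss, with one center per class, that lies between the two triplet losses in every metric space. Second, we show that no unary loss does so for a smaller stretch, even up to a constant factor. Third, for the hinge loss on hashcodes, we show that the best approximation factor of training with any unary loss is $1$ for $\alpha\ge\beta$, linear in the number of classes for $3<\alpha<\beta$, and exponential in the code length for $\alpha<3$. For nonnegative pairwise losses, the threshold for a two-sided bound is the golden ratio.

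## I. Introduction

Supervised hashing learns short binary codes whose Hamming distances reflect semantic labels. The triplet loss expresses this goal directly, but it has cubically many terms. Many methods therefore compare each sample with a few learned centers instead.

Zhang, Li and Zhang [1] connected the two approaches. Their Unary Upper Bound dominates the triplet loss by a classification term plus twice the distance from each code to its center. They found this bound too loose for training and lowered the coefficient $2$ to a tuned value $\lambda$, which gives the Semantic Cluster Unary Loss (SCUL).

A one-sided bound says that codes with a small unary loss are good. It does not say that good codes have a small unary loss. Even if the network can produce perfect codes, the unary loss may prefer imperfect ones. This suggests the following question:

*How much stricter must a triplet loss be made before some unary loss fits between it and the original?*

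### A. Our Proposal

We measure strictness by multiplying every positive distance by $\alpha\ge1$, and we write $\mathcal T_\alpha$ for the resulting triplet loss. Our contributions are as follows.

1. We introduce the *Bronze Unary Loss* $\mathcal B$ and prove $\mathcal T_1\le\inf_c\mathcal B\le\mathcal T_\beta$. There is no additive error and no assumption on the codes.
2. We prove that $\beta$ is optimal among all unary losses, whatever their form and number of parameters.
3. We determine how the best training guarantee deteriorates below $\beta$, with a second sharp transition at $\alpha=3$. This also covers losses that are not upper bounds.
4. We prove that the corresponding threshold for nonnegative pairwise losses is $(1+\sqrt5)/2$.

Section II reviews related work. Section III derives the new loss, Section IV states its optimality, and Section V treats pairwise losses. Section VI concludes. The longer proofs are in the appendices.

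## II. Related Work

*1) Unary Bounds on the Triplet Loss:* The bound of [1], extended to cross-modal hashing in [2], is one-sided. The proxy bounds of Movshovitz-Attias et al. [3] carry an additive error governed by the largest distance from a sample to its proxy. The closest two-sided result is due to Do et al. [4, Lemma 3.1] and concerns the linear triplet loss, without a hinge. If every sample is within $\epsilon/2$ of its center, their gap per triplet is at most $3\epsilon$ plus the difference between the largest and smallest distances between centers. We know of no earlier two-sided bound without such an error term, and no earlier threshold valid for all unary losses.

*2) Center-Based Losses:* CenterLoss [5] and SoftTriple [6] use one or several centers per class, and both fall under our lower bounds. Multiplicative margins are also an established device. SphereFace [7] applies one to the angle between a sample and its class weight.

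*3) Separation in Metric Spaces:* Suppose every point is more than $\alpha$ times closer to its own center than to any other center. Ben-David and Reyzin [8] show that $\alpha>2+\sqrt3$ forces all triplets to be correctly ordered, and they give a tight five-point example on the line. Our examples order their points in the same way. Our constant is smaller because a triplet loss also controls triplets anchored at a center. The constant $3$ in single-center arguments is familiar and appears as a learnability threshold in [9]. We also use two standard devices: random data points as centers, and the variational formula for $\sqrt{fg}$ known from the analysis of boosting [10].

## III. Two-Sided Unary Bound for Supervised Hashing

### A. Revisiting Triplet and Unary Losses

There are $n$ samples with labels $y_i\in\{1,\dots,C\}$, where $C\ge2$. As in [1], the classes have equal size. A code assignment is $H=(h_1,\dots,h_n)\in\Omega^n$, where $\Omega$ is a metric space with distance $|u-v|$. For hashing, $\Omega=\{-1,1\}^r$ with the Hamming distance.

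A *random triplet* is drawn by choosing distinct labels $(s,t)$ uniformly, then $i,j$ from class $s$ and $k$ from class $t$, independently and uniformly. As in [1], $i=j$ is allowed. Define

$$z_\alpha(x,p,q)=\alpha|x-p|-|x-q|,\qquad \mathcal T_\alpha(H)=\mathbb E\,\ell\big(z_\alpha(h_i,h_j,h_k)\big).$$

Throughout, $\ell$ is nonnegative, nonconstant, nondecreasing, convex and Lipschitz. Examples are the hinge $[m+z]_+$ and the logistic loss $\log(1+e^z)$. The usual triplet loss is $\mathcal T_1$, and $\mathcal T_\alpha$ is nondecreasing in $\alpha$.

A *unary loss* is any function of the form

$$V(H)=\inf_{\theta\in\Theta}\frac1n\sum_{i=1}^n f_\theta(h_i,y_i).\tag{1}$$

The set $\Theta$ and the real functions $f_\theta$ are arbitrary, and they may depend on $n$, $C$, $\Omega$ and $\ell$. Thus $\theta$ can hold any number of centers or a whole classifier, and a regularizer on $\theta$ can be absorbed into $f_\theta$. The only restriction is that a sample enters through its code and label.

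### B. Bronze Unary Loss

Let $\beta=(3+\sqrt{13})/2$. Since $\beta^2=3\beta+1$, the weights

$$\omega_1=\frac2{\beta+1},\qquad\omega_2=\frac1{\beta+1},\qquad\omega_3=\frac1\beta$$

sum to one.

**Lemma 1.** *Any points $x,p,q,a,b$ of a metric space satisfy*

$$z_1(x,p,q)\le\omega_1z_\beta(x,a,b)+\omega_2z_\beta(q,b,a)+\omega_3z_\beta(a,p,b).\tag{2}$$

*Proof.* Put $u=|x-a|$, $v=|p-a|$ and $w=|q-b|$. Then $|x-p|\le u+v$, and $|x-q|$ is at least each of

$$|x-b|-w,\qquad|q-a|-u,\qquad|a-b|-u-w.$$

The first of these is the estimate used in [1]. Averaging all three with weights $\omega_1,\omega_2,\omega_3$ gives

$$z_1(x,p,q)\le(2-\omega_1)u+(1-\omega_2)w+v-\omega_1|x-b|-\omega_2|q-a|-\omega_3|a-b|.$$

This is (2), because $2-\omega_1=\beta\omega_1$, $1-\omega_2=\beta\omega_2$ and $1=\beta\omega_3$. ∎

Each term on the right of (2) involves only one of $x,p,q$. For centers $c=(c_1,\dots,c_C)\in\Omega^C$, we therefore define the *Bronze Unary Loss*

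$$\mathcal B(H,c)=\frac1{n(C-1)}\sum_{i=1}^n\sum_{t\ne y_i}\left[\frac3{\beta+1}\,\ell\big(\beta|h_i-c_{y_i}|-|h_i-c_t|\big)+\frac1\beta\,\ell\big(\beta|h_i-c_{y_i}|-|c_{y_i}-c_t|\big)\right].$$

It takes $O(nC)$ distance evaluations, as SCUL does, and it has no coefficient to tune.

**Proposition 1.** *In every metric space and for every $H$,*

$$\mathcal T_1(H)\le\inf_c\mathcal B(H,c)\le\mathcal T_\beta(H).\tag{3}$$

*Consequently, if $(\hat H,\hat c)$ minimizes $\mathcal B$ over $\mathcal H\times\Omega^C$ for any family $\mathcal H$ of code assignments, then*

$$\mathcal T_1(\hat H)\le\inf_{H\in\mathcal H}\mathcal T_\beta(H).\tag{4}$$

*Proof.* Apply Lemma 1 to $(h_i,h_j,h_k,c_s,c_t)$. Monotonicity and convexity of $\ell$ give

$$\ell(z_1(h_i,h_j,h_k))\le\omega_1\ell(z_\beta(h_i,c_s,c_t))+\omega_2\ell(z_\beta(h_k,c_t,c_s))+\omega_3\ell(z_\beta(c_s,h_j,c_t)).$$

Take expectations. The pairs $(s,t)$ and $(t,s)$ have the same law, so the first two terms merge. This gives $\mathcal T_1(H)\le\mathcal B(H,c)$ for every $c$.

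Now let each $c_s$ be the code of an independent uniform sample of class $s$. Both $(h_i,c_s,c_t)$ and $(c_s,h_i,c_t)$ are then distributed as random triplets. Hence $\mathbb E_c\,\mathcal B(H,c)=\mathcal T_\beta(H)$, which proves (3). Applying (3) to $\hat H$ and to each $H\in\mathcal H$ gives (4). ∎

The family $\mathcal H$ may be the set of outputs of any network architecture. Lemma 1 also has a direct meaning for retrieval.

**Corollary 1.** *Suppose a random triplet has $z_\beta\ge0$ with probability $\varepsilon$. After deleting at most $2(C-1)\varepsilon n$ samples, every remaining query ranks all remaining members of its class strictly ahead of all other remaining samples.*

*Proof.* Draw the centers as above. Delete $i$ if $z_\beta(h_i,c_{y_i},c_t)\ge0$ or $z_\beta(c_{y_i},h_i,c_t)\ge0$ for some $t\ne y_i$. The expected number of deletions is at most $2(C-1)\varepsilon n$. By (2), every remaining triplet has $z_1<0$. ∎

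### C. Comparison with the Semantic Cluster Unary Loss

With the hinge $\ell(z)=[m+z]_+$, $m>0$, the normalized SCUL is

$$\mathcal S_\lambda(H,c)=\mathbb E\big[\ell(z_1(h_i,c_s,c_t))+\lambda|h_i-c_s|\big].$$

For fixed $\lambda>0$, it satisfies no analogue of (4), for any stretch $\alpha$ and any constant factor. To see this, take two classes on the line and let $D\ge m+\alpha+1$.

- In $H$, the first class is split evenly between $0$ and $1$, and the second is at $D$. Then $\mathcal T_\alpha(H)=0$, but $\mathcal S_\lambda(H,c)\ge\lambda/4$ for all $c$.
- In $H'$, the first class is at $0$ except for one sample at $D$, and the second is at $D$. Then $\mathcal T_1(H')>0$, but the centers $(0,D)$ give $\mathcal S_\lambda=(m+D+\lambda D)/n$.

For large $n$, SCUL prefers $H'$ to the perfect assignment $H$.

## IV. Limits of Unary Losses

### A. Unary Upper Bounds

Lemma 1 uses only two centers and the triangle inequality. Nevertheless, no other construction improves its constant.

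**Proposition 2.** *Fix $\ell$, $1\le\alpha<\beta$ and $K>0$. There are $n$ and $r$ such that, for two classes in $\{-1,1\}^r$, no unary loss satisfies $\mathcal T_1\le V\le K\mathcal T_\alpha$. The same holds for $\Omega=\mathbb R$.*

The proof is in Appendix B. The last sentence shows that $\beta$ is also the exact threshold for relaxed real-valued codes with the Euclidean distance.

### B. Arbitrary Unary Losses

A loss can be useful for training without being an upper bound, so we now look only at its minimizers. Let $\Omega=\{-1,1\}^r$ and $\ell(z)=[m+z]_+$ with an integer margin $m\ge1$. Say that $V$ has *factor $K$* if, for every nonempty $\mathcal H\subseteq\Omega^n$, every minimizer $\hat H$ of $V$ on $\mathcal H$ satisfies

$$\mathcal T_1(\hat H)\le K\min_{H\in\mathcal H}\mathcal T_\alpha(H).$$

Let $K_\alpha(C,r)$ be the infimum of those $K$ such that, for every class size, some unary loss has factor $K$.

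**Proposition 3.** *For each $\alpha\ge1$ and $m$ there are constants $A,\kappa>0$ such that the following bounds hold for all $C\ge2$ and $r\ge A\log_2C$.*

| Stretch | Best factor |
|---|---|
| $\alpha\ge\beta$ | $K_\alpha=1$ |
| $3<\alpha<\beta$ | $\kappa C\le K_\alpha\le(J+3)^2C$, where $J=\lceil2/\log_2(\alpha/3)\rceil$ |
| $\alpha=3$ | $\kappa C\le K_\alpha\le(m+3r)C$ |
| $1\le\alpha<3$ | $2^{\kappa r}\le K_\alpha\le C^2\,64^r$ |

The proof is in Appendices B and C. The lower bounds use the fact that a unary loss is concave in the histogram of labeled codes. We build a good assignment whose histogram is an average of the histograms of bad ones. Every unary loss must then rate one of the bad assignments at least as well as the good one.

## V. Pairwise Extension

Pairwise losses lie between unary and triplet losses in cost. Define a *pairwise loss* as

$$V(H)=\inf_\theta\frac1{n^2}\sum_{i,j}\psi_\theta(h_i,y_i,h_j,y_j),\qquad\psi_\theta\ge0.$$

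The terms of the usual contrastive losses are nonnegative, and our lower bound uses this condition. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$. Any four points satisfy

$$z_1(x,p,q)\le\varphi^{-1}z_\varphi(x,p,b)+\varphi^{-2}z_\varphi(q,b,x),\tag{5}$$

since the right side minus the left side equals $\varphi^{-1}(|x-q|+|q-b|-|x-b|)$. Put

$$\mathcal P(H,c)=\mathbb E\big[\varphi^{-1}\ell(z_\varphi(h_i,h_j,c_t))+\varphi^{-2}\ell(z_\varphi(h_k,c_t,h_i))\big].$$

Every term involves two samples, so $\inf_c\mathcal P$ is a pairwise loss.

**Proposition 4.** *In every metric space, $\mathcal T_1\le\inf_c\mathcal P\le\mathcal T_\varphi$. Conversely, fix $\ell$, $1\le\alpha<\varphi$ and $K>0$. There are $n$ and $r$ such that, for two classes in $\{-1,1\}^r$, no pairwise loss satisfies $\mathcal T_1\le V\le K\mathcal T_\alpha$. The same holds for $\Omega=\mathbb R$.*

For the first statement, (5) with $b=c_t$ and convexity give $\mathcal T_1\le\mathcal P$, and random centers give $\mathbb E_c\mathcal P=\mathcal T_\varphi$. The converse is proved in Appendix B.

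## VI. Conclusion and Future Work

A two-sided replacement of the triplet loss requires a stretch of exactly $(1+\sqrt5)/2$ with nonnegative pairwise terms, and exactly $(3+\sqrt{13})/2$ with unary terms. One center per class attains both values. Below the bronze ratio, every unary loss loses a factor at least linear in the number of classes, and below $3$ it loses a factor exponential in the code length.

These are worst-case statements about loss values and global minimizers. We have run no experiments and make no claim about gradient descent or benchmark accuracy. At the single value $\alpha=3$, our bounds differ by a factor of order $r$. Multilabel data also remain to be treated.

## Appendix A. Notations and Constructions

The *histogram* $\mu_H(h,s)$ counts the samples of class $s$ that have code $h$.

**Lemma 2.** *Suppose $\mu_{H_0}=\frac1M\sum_{e=1}^M\mu_{H_e}$. Every unary loss satisfies $V(H_0)\ge\frac1M\sum_{e=1}^MV(H_e)$. If $V$ has factor $K$, then*

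$$\min_{1\le e\le M}\mathcal T_1(H_e)\le K\,\mathcal T_\alpha(H_0).$$

*Proof.* By (1), $V$ is an infimum of linear functions of the histogram, which gives the first claim. Hence $V(H_e)\le V(H_0)$ for some $e\ge1$. This $H_e$ minimizes $V$ on $\mathcal H=\{H_0,H_e\}$. ∎

Consider points $a,x,p$ with one label and $b,q$ with another. Call $x,p,q$ *rare*. A triplet of these points has its first two entries, possibly equal, from one label and its third from the other. Rare entries are counted with multiplicity.

**Lemma 3.** *Let $m\ge1$ and $1\le\alpha<\beta$. The five points can be placed in some cube $\{-1,1\}^{r_0}$, isometrically to a subset of the line, so that $z_1(x,p,q)\ge1$ and every triplet with at most one rare entry has $z_\alpha\le-m$. If $\alpha<\varphi$, "one" can be replaced by "two".*

*Proof.* We start on the line. A triplet whose first two entries coincide has $z_\alpha<0$, so we check only the others.

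For the first claim, take

$$p=2-\beta,\qquad a=0,\qquad x=1,\qquad q=\beta,\qquad b=\beta+1.$$

Six triplets remain. Using $\beta(\beta-2)=\beta+1$, their values are

| Triplet | $(x,a,b)$ | $(a,x,b)$ | $(p,a,b)$ | $(a,p,b)$ | $(q,b,a)$ | $(b,q,a)$ |
|---|---|---|---|---|---|---|
| $z_\beta$ | $0$ | $-1$ | $2-\beta$ | $0$ | $0$ | $-1$ |

For the second claim, take

$$p=-1,\qquad a=-\tfrac12,\qquad x=0,\qquad q=1,\qquad b=\varphi.$$

For the anchors $p,a,q,b$, the largest positive distances are $1,\frac12,\varphi^{-1},\varphi^{-1}$, and the smallest negative distances are $2,\frac32,1,\varphi$. So $z_\varphi\le0$ at these anchors. With anchor $x$ and negative $b$, we have $z_\varphi\le\varphi-\varphi=0$. With anchor $x$ and negative $q$, the positive must be $a$, and $z_\varphi=\varphi/2-1<0$.

In both cases $z_1(x,p,q)=0$, and all the required values of $z_\alpha$ are strictly negative because $\alpha$ is below the threshold. Move $p$ slightly to the left, so that $z_1(x,p,q)>0$ as well. These finitely many strict inequalities survive a small perturbation to rational coordinates. Scaling and translating gives points of $\{0,\dots,r_0\}$ with the stated bounds. Finally, encode $j$ by the word whose first $j$ bits are $1$ and whose other bits are $-1$. This map is an isometry. ∎

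A pair of classes, each of size $2M$, will be in one of three states.

| State | First class | Second class |
|---|---|---|
| clean | all at $a$ | all at $b$ |
| bad | $M$ at $x$, $M$ at $p$ | all at $q$ |
| mixed | one at $x$, one at $p$, the rest at $a$ | two at $q$, the rest at $b$ |

Their histograms satisfy

$$\mu_{\rm mixed}=\tfrac1M\mu_{\rm bad}+\big(1-\tfrac1M\big)\mu_{\rm clean}.\tag{6}$$

In the mixed state, the entries of a random triplet are rare independently, each with probability $1/M$. In the bad state, a random triplet anchored in the first class equals $(x,p,q)$ with probability $1/4$.

## Appendix B. Derivation of the Lower Bounds

### A. Two Classes (Proof of Propositions 2 and 4)

Take the points of Lemma 3 with $m=1$ and repeat every bit $L$ times. On the line, scale by $L$ instead. The assumptions on $\ell$ imply $\ell(z)/z\to\sigma\in(0,\infty)$ as $z\to\infty$.

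Let $\alpha<\beta$, and let $V\ge\mathcal T_1\ge0$ be unary. Lemma 2 and (6) give

$$V({\rm mixed})\ge\frac{\mathcal T_1({\rm bad})}M\ge\frac{\ell(L)}{8M}.$$

At least two entries are rare with probability at most $3/M^2$, so

$$\mathcal T_\alpha({\rm mixed})\le\ell(0)+\frac3{M^2}\,\ell(\alpha r_0L).$$

As $L\to\infty$, the ratio of the two bounds tends to $M/(24\alpha r_0)$. Choosing $M$ and then $L$ large makes it exceed $K$. This proves Proposition 2.

Now let $\alpha<\varphi$, use the second configuration, and let $V\ge\mathcal T_1$ be pairwise. For each $\theta$, the loss is a quadratic form in the histogram with nonnegative coefficients. Since $\mu_{\rm mixed}\ge\mu_{\rm bad}/M$,

$$V({\rm mixed})\ge\frac{V({\rm bad})}{M^2}\ge\frac{\ell(L)}{8M^2},\qquad\text{while}\qquad\mathcal T_\alpha({\rm mixed})\le\ell(0)+\frac{\ell(\alpha r_0L)}{M^3}.$$

The ratio tends to $M/(8\alpha r_0)$, which completes the proof of Proposition 4. ∎

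### B. Linear Lower Bound (Proposition 3, $\alpha<\beta$)

Group the classes into $M=\lfloor C/2\rfloor$ pairs, with $2M$ samples per class. A leftover class forms its own group and always stays at $a$. Use the codes of Lemma 3, and append the binary index of the group with each bit repeated $4r_0+m$ times. The length is $O(\log C)$, so for large $A$ we can pad it to $r$ with constant bits. Since $\alpha<4$, a triplet whose negative lies in another group has zero loss.

Let $H_0$ have every pair mixed. For $1\le e\le M$, let $H_e$ have pair $e$ bad and all other pairs clean. By (6), Lemma 2 applies, and

$$\mathcal T_1(H_e)\ge\frac1{4C(C-1)},\qquad\mathcal T_\alpha(H_0)\le\frac{2M}{C(C-1)}\cdot\frac3{M^2}\,(m+4r_0).$$

Hence $K_\alpha\ge M/(24(m+4r_0))$, and $M\ge C/3$. ∎

### C. Exponential Lower Bound (Proposition 3, $\alpha<3$)

Put $\eta=(3-\alpha)/8$, $d=\lfloor r/10\rfloor$ and $M=\lfloor\exp(\eta^2d/4)\rfloor$. By Hoeffding's inequality, the distance between two uniform words of length $d$ falls outside $[(1-\eta)d/2,(1+\eta)d/2]$ with probability at most $2\exp(-\eta^2d/2)$. A union bound gives words $w_1,\dots,w_M$ whose pairwise distances all lie in this interval. The distances between $-w_e$ and $w_{e'}$, for $e\ne e'$, then lie in it too.

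With a second block of length $d$, set

$$x_e=(w_e,\mathbf1),\qquad p_e=(-w_e,\mathbf1),\qquad q_e=(w_e,-\mathbf1).$$

Every class has $2M$ samples. In $H_e$, class 1 is split evenly between $x_e$ and $p_e$, and class 2 is at $q_e$. In $H_0$, class 1 has one sample at each $x_e$ and each $p_e$, and class 2 has two samples at each $q_e$.

Each other class sits at one fixed code in all these assignments. Append $3d+m$ bits that separate those classes from classes 1 and 2. Append a further $m\lceil\log_2C\rceil$ bits that keep them at distance at least $m$ from one another. Classes 1 and 2 share all appended bits. Triplets involving any other class then have zero loss. For large $A$, the total length is at most $r$, and we pad it to $r$.

Consider a triplet of $H_0$ within classes 1 and 2. With probability at least $1-2/M$, the index $e$ of its anchor differs from both other indices. In that case

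$$z_\alpha\le\alpha(1+\eta)\frac d2-d-(1-\eta)\frac d2\le-2\eta d\le-m$$

for large $A$. Otherwise its loss is at most $m+3d$. Since $z_1(x_e,p_e,q_e)=0$ and $m\ge1$, we obtain

$$\mathcal T_1(H_e)\ge\frac1{4C(C-1)},\qquad\mathcal T_\alpha(H_0)\le\frac2{C(C-1)}\cdot\frac2M\,(m+3d).$$

Lemma 2 gives $K_\alpha\ge M/(16(m+3d))$. This is at least $2^{\kappa r}$ for small $\kappa$ and large $A$. ∎

## Appendix C. Derivation of the Upper Bounds in Proposition 3

For $\alpha\ge\beta$, Proposition 1 gives $K_\alpha\le1$. A family containing only a constant assignment has $\mathcal T_1=\mathcal T_\alpha=m$, so $K_\alpha=1$.

In the other cases we construct a unary loss $V\ge0$ with $\mathcal T_1\le V^\nu\le K\mathcal T_\alpha$, where $\nu\in\{2,3\}$. Such a loss has factor $K$.

Call $H\mapsto\frac1n\sum_if(h_i,y_i)$ a *sample average*. Unary losses are closed under finite sums and under infima. If $F_1,\dots,F_\nu$ are nonnegative sample averages, their geometric mean is also unary, because

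$$(F_1\cdots F_\nu)^{1/\nu}=\inf\Big\{\frac1\nu\sum_l\xi_lF_l:\ \xi_l>0,\ \prod_l\xi_l=1\Big\}.\tag{7}$$

### A. Any Stretch

Let $F_s(x)$ be the fraction of class $s$ with code $x$. Let $\bar F_s(q)$ be the fraction of the samples outside class $s$ with code $q$. Then

$$\mathcal T_1=\sum_s\sum_{x,p,q\in\Omega}\frac{\ell(z_1(x,p,q))}C\,F_s(x)F_s(p)\bar F_s(q).$$

Let $V$ be the sum of the cube roots of these $C8^r$ terms. It is unary by (7). Expanding the cube gives $V^3\ge\mathcal T_1$, and Hölder's inequality gives $V^3\le(C8^r)^2\mathcal T_1\le C^264^r\mathcal T_\alpha$. ∎

### B. Stretch Equal to Three

The triangle inequality gives

$$z_1(x,p,q)\le2|a-x|+|a-p|-|a-q|=\tfrac23z_3(a,x,q)+\tfrac13z_3(a,p,q).$$

Fix centers $c$. Let $X_s=3|c_s-h_j|$ and $Y_s=|c_s-h_k|-m$, where $j$ is uniform in class $s$ and $k$ is independent and uniform outside it. The quantities

$$u_s(\tau)=\Pr(X_s>\tau),\qquad v_s(\tau)=\Pr(Y_s\le\tau)$$

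are sample averages. Taking $a=c_s$ and using convexity, we get for every $H$

$$\mathcal T_1(H)\le\frac1C\sum_s\mathbb E[X_s-Y_s]_+=\frac1C\sum_s\int_{\mathbb R}u_s(\tau)v_s(\tau)\,d\tau.\tag{8}$$

For random centers, as in Proposition 1, the right side has mean $\mathcal T_3(H)$.

The variables $X_s,Y_s$ are integers, so each integral is a sum over $\tau=-m,\dots,3r-1$. Put

$$V=\min_c\sum_{s,\tau}\sqrt{u_s(\tau)v_s(\tau)/C}.$$

By (8) and the Cauchy–Schwarz inequality, $\mathcal T_1\le V^2\le C(m+3r)\mathcal T_3$. ∎

### C. Stretch Greater than Three

We remove the factor $r$ by keeping only $J$ products per class in (8) and bounding the rest by one sample average.

Fix a reference assignment $\bar H$ and write $T=\mathcal T_\alpha(\bar H)$. It suffices to find a unary loss $V_{\bar H}\ge0$ such that

$$V_{\bar H}(H)^2\ge\mathcal T_1(H)\ \text{ for all }H,\qquad V_{\bar H}(\bar H)^2\le(J+3)^2CT.\tag{9}$$

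Then $V=\inf_{\bar H}V_{\bar H}$ is the required loss.

**Construction.** Let $Q_s=\mathbb E[\frac\alpha3X_s-Y_s]_+$, evaluated at $\bar H$. For random centers, $\frac1C\sum_sQ_s$ has mean $T$, so we can fix centers with $\sum_sQ_s\le CT$. Let $\rho_s$ be the least $\tau\ge0$ with $v_s(\tau)\ge1/(2C)$ at $\bar H$. Put $\gamma=2^{1/J}$, so that $\gamma^2\le\alpha/3$, and let $\tau_{s,l}=\gamma^l\rho_s/2$ for $0\le l\le J$.

With these parameters frozen, define the following functions of $H$, for $0\le l<J$:

$$\Lambda=\frac1C\sum_s\left(\int_{-\infty}^{\rho_s/2}v_s+\int_{\rho_s}^\infty u_s\right),\qquad\Pi_{s,l}=\frac{\tau_{s,l+1}-\tau_{s,l}}C\,u_s(\tau_{s,l})\,v_s(\tau_{s,l+1}).$$

The function $u_s$ is nonincreasing, $v_s$ is nondecreasing, and both lie in $[0,1]$. So (8) gives $\mathcal T_1\le\Lambda+\sum_{s,l}\Pi_{s,l}$. Both $\Lambda$ and the constant $1$ are sample averages. By (7),

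$$V_{\bar H}=\sqrt\Lambda+\sum_{s,l}\sqrt{\Pi_{s,l}}$$

is unary, and it satisfies the first part of (9). From now on, everything is evaluated at $\bar H$.

**The products.** On the event $X_s>\tau_{s,l}$, $Y_s\le\tau_{s,l+1}$, we have

$$\tfrac\alpha3X_s-Y_s\ge(\gamma^2-\gamma)\tau_{s,l}\ge\tau_{s,l+1}-\tau_{s,l}.$$

Thus $\Pi_{s,l}\le Q_s/C$. By Cauchy–Schwarz, $\sum_{s,l}\sqrt{\Pi_{s,l}}\le J\sqrt{CT}$.

**The upper tail.** For $\tau\ge\rho_s$ we have $v_s(\tau)\ge1/(2C)$. Hence

$$\int_{\rho_s}^\infty u_s\le2C\int_{\mathbb R}u_sv_s\le2CQ_s.$$

**The lower tail.** Write $S_s=\int_{-\infty}^{\rho_s/2}v_s=\mathbb E[\rho_s/2-Y_s]_+$. Let $R_s$ be the mean of $\ell(z_\alpha)$ over triplets whose negative is in class $s$, so that $\sum_sR_s=CT$. We claim that

$$S_s\le2Q_s+4R_s.$$

If $u_s(\tau)\ge1/2$ for all $\tau<\rho_s/2$, then $S_s\le2\int u_sv_s\le2Q_s$. This includes the case $\rho_s=0$.

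Otherwise $\rho_s>0$, and at least half of class $s$ lies within $\rho_s/6$ of $c_s$. Minimality of $\rho_s$ gives $\Pr(Y_s<\rho_s)\le1/(2C)$. So in each class $t\ne s$, at least half of the codes are at distance at least $\rho_s+m$ from $c_s$.

Take an anchor $h$ in such a class, with $\zeta=|c_s-h|-m<\rho_s/2$. At least half of its positives are at distance at least $\rho_s/2$ from it. At least half of its negatives in class $s$ are at distance at most $\zeta+m+\rho_s/6$. With probability at least $1/4$, its triplet therefore has loss at least

$$m+\tfrac32\rho_s-\big(\zeta+m+\tfrac16\rho_s\big)\ge\tfrac12\rho_s-\zeta.$$

Averaging over all anchors outside class $s$ gives $R_s\ge S_s/4$, which proves the claim.

Together, the two tail estimates give $\Lambda\le(2C+6)T\le5CT$. Therefore

$$V_{\bar H}(\bar H)\le(\sqrt5+J)\sqrt{CT}\le(J+3)\sqrt{CT}.$$

This proves (9) and completes the proof of Proposition 3. ∎
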